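# Feature Noise on Graph Topology Shifts the Recovery Threshold of Two-Class Contextual Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

How strong must node features be for classification to beat chance, when their noise is correlated along the graph? The known threshold for the contextual stochastic block model assumes that topology and features are independent given the classes. We drop this assumption. Our setting has two balanced classes, a sparse graph below the Kesten–Stigum bound, $n$ nodes, and $p$ features with $n/p\to\gamma$. The noise is Gaussian, with a known precision matrix that is, up to a negligible term, an arbitrary local function of the graph. We identify one number $\kappa$ that measures the effect of the dependence. For feature strength $\mu$, we prove that (*i*) a graph filter followed by PCA beats chance if $\mu^2\kappa>\gamma$, and (*ii*) no method does if $\mu^2\kappa<\gamma$, provided that $\gamma$ exceeds a model-dependent constant. For Gauss–Markov noise, both $\kappa$ and the constant are explicit. The proviso cannot be dropped: dependence can make recovery possible far below this threshold, where low-degree tests provably fail. For unit-variance Markov noise, the benefit of the graph cancels exactly when the noise and the classes are equally correlated across edges.

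## 1. Introduction

Lee et al. (2024) found that shuffling feature vectors within each class improves graph neural networks (GNNs) on homophilous benchmarks. They attributed the gain to the removal of *A-X dependence*, the dependence between topology and features that remains after controlling for class. Their theorem concerns one graph convolution of scalar features on a dense graph, and there zero dependence is best.

That analysis leaves open whether the dependence destroys information or only confuses a particular classifier. For independent noise, the limits of all classifiers are known. In the contextual stochastic block model (CSBM) with graph strength $\lambda$, the threshold for beating chance is $\lambda^2+\mu^2/\gamma=1$ (Deshpande et al., 2018; Lu & Sen, 2023). To our knowledge, no such threshold is known when the noise depends on the graph.

We therefore pose the two research questions (RQs) of Lee et al. for the best possible classifier.

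- **RQ1.** Which measure of A-X dependence determines whether the classes can be recovered?
- **RQ2.** When does the dependence hurt, and when does it help?

We answer both for two classes and high-dimensional Gaussian features with a local precision matrix. The threshold is $\mu^2\kappa=\gamma$ (Theorem 4.1). A spectral method succeeds above it. Nothing succeeds below it once $\gamma$ is large enough, and $\gamma\ge15$ suffices for all Gauss–Markov noise at average degree at least 4. Positive noise correlation up to the level of class homophily hurts, while correlation of the opposite sign helps (Corollary 3.3). Dependence can also separate what is possible from what low-degree tests achieve, by an arbitrarily large factor (Theorem 4.2).

## 2. Preliminaries

**Graphs.** Let $n$ be even, and let $y\in\{\pm1\}^n$ be uniform subject to $\sum_i y_i=0$. Fix $d>0$ and $|\theta|<1$. Given $y$, the graph $G$ contains each edge $ij$ independently with probability $d(1+\theta y_iy_j)/n$. Thus $\theta$ measures class homophily. Let $A$ and $D$ be the adjacency and degree matrices. We assume throughout that
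$$\lambda^2:=d\theta^2<1,$$
so the graph alone does not suffice (Mossel et al., 2015).

**Features.** Let $n/p\to\gamma\in(0,\infty)$. The feature matrix is
$$X=\sqrt{\mu/n}\;yu^\top+Q^{-1/2}Z\in\mathbb R^{n\times p},$$
where $u\in\mathbb R^p$ and $Z$ have independent standard Gaussian entries, independent of $(y,G)$. The precision matrix $Q=Q(G)$ is positive definite. The CSBM is the case $Q=I$. The parameters $d,\theta,\mu$ and the map $Q$ are known.

**Local dependence.** Fix $r$ and $\Delta$. Obtain $G^\Delta$ from $G$ by deleting all edges at nodes of degree above $\Delta$. A symmetric matrix $Q_0(G)$ is *local* if
$$Q_0=bD-cA+Q',$$
where $b,c$ are constants and $Q'$ is given by a rule that does not depend on $n$: the entry $Q'_{ij}$ is zero unless $j$ lies in the $r$-ball of $i$ in $G^\Delta$, and it depends only on the isomorphism type of that ball with $i,j$ marked. If $Q'=aI$, we call $Q_0$ *Gauss–Markov*.

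> **Assumption (L).** $Q=Q_0+\Xi$ with $Q_0$ local, $\|\Xi\|_{\rm op}=O(1)$ with high probability (w.h.p.), and $\|\Xi\|_F^2/n\to0$ in probability.

For example, $Q=I+\tau(D-A)$ with $\tau\ge0$ penalizes squared noise differences across edges. Correlations over any bounded number of hops, and noise levels that vary with local structure, are also allowed.

**Weak recovery.** A unit vector $\hat y(G,X)$ achieves *weak recovery* if $|\langle\hat y,y\rangle|\ge\varepsilon\sqrt n$ w.h.p. for some fixed $\varepsilon>0$. Weak recovery is *impossible* if $\langle\hat y,y\rangle/\sqrt n\to0$ in probability for every such estimator.

**Notation.** For symmetric $B$, write $B=B_+-B_-$ for the spectral positive and negative parts, and $|B|=B_++B_-$. The letter $K$ denotes constants independent of $n$.

## 3. Measure and Patterns

### 3.1 Measure Design

Noise matters when it resembles the labelings that the graph considers plausible. On a tree, classes at distance $k$ have correlation $\theta^k$. We therefore set
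$$(C_\ell)_{ij}=\theta^{\operatorname{dist}(i,j)}\,\mathbf 1[\operatorname{dist}(i,j)\le\ell]$$
and define
$$\kappa=\lim_{\ell\to\infty}\lim_{n\to\infty}\frac1n\,\mathbb E\operatorname{tr}(Q_0C_\ell Q_0C_\ell).$$

**Lemma 3.1 (Existence and closed form).** *The limit exists for every local $Q_0$. If $Q_0=aI+bD-cA$, then*
$$\kappa=\frac{\big(a+d[b(1+\theta^2)-2\theta c]\big)^2}{1-\lambda^2}+V,\qquad V=d\big[(b-\theta c)^2+(c-\theta b)^2\big].$$

Independent noise has $\kappa=1/(1-\lambda^2)$. Proofs are collected in Appendix A.

### 3.2 Measure Interpretation

To isolate dependence from noise level, we keep the variances at one. Let
$$H=I+\frac{\rho^2D-\rho A}{1-\rho^2}.$$
On a finite tree, $H^{-1}$ has entries $\rho^{\operatorname{dist}(i,j)}$. On $G$, the matrix $H$ may have a few negative eigenvalues, which we remove.

**Lemma 3.2 (Unit-variance Markov noise).** *Let $|\rho|<1$ and $d\rho^2<1$. If $\varepsilon_n\downarrow0$ slowly enough, $Q=H_++\varepsilon_nI$ satisfies (L) with $Q_0=H$. W.h.p., the noise has variance $1+o(1)$ at all but $o(n)$ nodes, and correlation $\rho+o(1)$ on all but $o(n)$ edges.*

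Neighbors are thus typically $\sqrt{1-\rho}$ times as far apart as random nodes. For $\rho\ge0$, this corresponds to a class-controlled feature homophily (CFH) of $1-\sqrt{1-\rho}$ in the sense of Lee et al. With $g=(\theta-\rho)/(1-\rho^2)$, Lemma 3.1 rearranges to
$$\kappa(\rho)=(1-d\rho g)^2+d\rho^2g^2+\frac{d\,g^2(1-d\theta\rho)^2}{1-\lambda^2}.\tag{1}$$
By Theorem 4.1 below, a larger $\kappa$ means that weaker features suffice.

**Corollary 3.3 (Sign rule).** *Let $\theta>0$, with $\rho$ as in Lemma 3.2.*

1. *If $0<\rho\le\theta$, then $\kappa(\rho)<\kappa(0)$.*
2. *$\kappa(\theta)=1$, and $\kappa(\rho)<1$ for $\rho$ slightly below $\theta$.*
3. *$\kappa(\rho)>\kappa(0)$ if $\rho<0$, or if $\rho>\theta$ and $2\rho(\rho-\theta)>\theta^2/(1-\lambda^2)$.*

*The case $\theta<0$ follows from the symmetry $(\theta,\rho)\mapsto(-\theta,-\rho)$.*

The value $\kappa=1$ is that of independent features with no graph. Dependence can therefore cancel the whole benefit of the graph, and more. For $d=9$ and $\theta=0.3$:

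| $\rho$ | $-0.1$ | $0$ | $0.1$ | $0.2$ | $0.3$ |
|---|---|---|---|---|---|
| $\kappa$ | 14.35 | 5.26 | 1.70 | 0.77 | 1 |

Here $\rho=0.1$ corresponds to a CFH of about 0.05, near the mean magnitude of 0.06 that Lee et al. report. It already triples the critical $\mu^2$.

**Beyond edges.** Edge correlations do not determine $\kappa$. Let $B$ indicate the pairs at distance two in $G^\Delta$, with $\Delta\ge2$, and take $Q=I-\varepsilon B$ for small $\varepsilon>0$. On a tree, neighbors are uncorrelated and the variances are $1+O(\varepsilon^2)$. Yet $\kappa$ falls by $2\varepsilon\lim_\ell\lim_n \mathbb E\operatorname{tr}(BC_\ell^2)/n+O(\varepsilon^2)$, and this limit is positive for $\theta>0$.

## 4. Graph Filter and Recovery Theory

### 4.1 The Threshold

**Estimator.** The method uses no labels. It has constants $\ell,\Delta',t,\delta$ and three steps.

1. *Whiten.* Set $Y=Q^{1/2}X$.
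2. *Filter.* Let $\Pi$ be the coordinate projection onto the nodes whose $(\ell+1)$-ball has at most $\Delta'$ nodes. Set
$$\Gamma=\Pi C_\ell\Pi,\qquad N=t\,(Q^{1/2}\Gamma Q^{1/2}-\delta I)_+,\qquad M=N(I+N)^{-1}.$$
3. *PCA.* Let $x$ be the top left singular vector of $M^{1/2}Y$. Output $Q^{1/2}M^{1/2}x$, normalized.

**Low-degree tests.** Define
$$\operatorname{Adv}_m(G)=\sup_f\frac{\mathbb E[f(X)\mid G]}{\sqrt{\mathbb E_{\mu=0}[f(X)^2\mid G]}},$$
where $f$ ranges over polynomials of degree at most $m$ whose coefficients depend arbitrarily on $G$. A bounded value is the usual evidence that detecting the signal is computationally hard (Kunisky et al., 2019).

**Theorem 4.1.** *Assume $\lambda^2<1$, (L), and $\kappa>0$.*

*(i) If $\mu^2\kappa>\gamma$, the estimator achieves weak recovery for suitable constants.*

*(ii) There is a finite $\gamma_0=\gamma_0(d,\theta,Q_0)$ such that weak recovery is impossible whenever $\mu^2\kappa<\gamma$ and $\gamma\ge\gamma_0$. For Gauss–Markov $Q_0$, one may take*
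$$\gamma_0=\Big(6+\frac{9}{d(1-|\theta|)^2}\Big)\frac V\kappa .$$

*(iii) If $\Xi=0$ and $\mu^2\kappa<\gamma$, then $\mathbb E\operatorname{Adv}_{\lfloor\varepsilon n\rfloor}(G)=O(1)$ for some $\varepsilon>0$. This holds for every $\gamma$.*

For $Q=I$, we get $\gamma_0=0$ and the CSBM threshold. In the Gauss–Markov case, $V\le\kappa$, so $\gamma_0\le15$ whenever $d\ge4$.

*Proof sketch.* Given $G$, the whitened signal has covariance close to $Q^{1/2}C_\ell Q^{1/2}$. PCA weighted by this matrix has an outlier when $\mu^2\kappa>\gamma$. For the converse, we study $y^\top Q_0y'$ for two labelings drawn from the graph posterior. Its variance is asymptotic to $\kappa n$. The main step bounds its log-moment generating function by $n(\kappa s^2/2+O(s^4))$. Large overlaps between two copies of $u$ are rare enough to absorb the quartic term when $\gamma\ge\gamma_0$. ∎

### 4.2 A Gap Created by Dependence

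**Theorem 4.2.** *For every $\gamma>0$ and $F>1$, there are $d>1$, $\theta>0$ with $d\theta^2<1$, and $Q=aI+D-A$ with $a>0$, such that the following holds at $\mu=\sqrt{\gamma/\kappa}\,/F$. Exhaustive search achieves weak recovery and distinguishes the model from $\mu=0$ w.h.p., although $\mathbb E\operatorname{Adv}_{\lfloor\varepsilon n\rfloor}(G)=O(1)$ for some $\varepsilon>0$.*

Hence some condition on $\gamma$ is necessary in Theorem 4.1(ii). In these examples $d$ and $\theta$ are close to one. Whitening very smooth noise amounts to taking differences across edges. Few edges join different classes, so the problem becomes a sparse PCA problem.

## 5. Discussion

**Recovery theory: the prior literature.** Deshpande et al. (2018) predicted the CSBM threshold and proved it at large degree. Lu and Sen (2023) proved it at bounded degree, and Gong et al. (2026) extended it to several graphs. Baranwal et al. (2023) and Baranwal (2026) studied message passing with fixed-dimensional features. All of these assume conditional independence. Jia and Benson (2022) used Gaussian Markov fields to model node attributes. Lee et al. (2024) and Zheng et al. (2024) analyzed the effect of feature homophily on graph aggregation. Corollary 3.3 has relatives in neural coding: the sign rule (Hu et al., 2014) and information-limiting correlations (Moreno-Bote et al., 2014).

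**Recovery theory: the present work.** We contribute the measure $\kappa$, matching bounds for general local dependence, and the gap. Several tools are borrowed.

- The form of the filter follows optimally weighted PCA (Hong et al., 2023).
- The second-moment framework follows Mossel et al. (2015), Banks et al. (2016), and Lu and Sen (2023).
- The cumulant recursion is a jump-process form of those in Friz et al. (2022).
- $H$ is a rescaled Bethe Hessian (Saade et al., 2014).
- The mechanism behind Theorem 4.2 is that of sparse PCA (Berthet & Rigollet, 2013).

**Limitations and future works.** We do not determine the information-theoretic threshold for $\gamma<\gamma_0$, or the optimal accuracy above the threshold. The hardness statement concerns low-degree testing only. The noise is Gaussian and the parameters are known. Finally, our baseline is independent noise with the same law at each node, which is what a shuffle is meant to imitate. A literal permutation keeps correlations between rows, and we do not analyze it.

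## A. Proofs

### A.1 Local Estimates

We use the standard local convergence of $(G,y)$ to the Poisson$(d)$ Galton–Watson tree, on which $\mathbb E[y_iy_j\mid\text{tree}]=\theta^{\operatorname{dist}(i,j)}$. Balls of fixed radius have bounded moments of every order. Hence node averages of polynomially bounded local quantities converge in probability and in mean.

Take $W=K(I+D)$ with $-W\preceq Q_0\preceq W$, and write $\|B\|_W=\|W^{1/2}BW^{1/2}\|_F$. For symmetric $B,B'$, Cauchy–Schwarz gives
$$|\operatorname{tr}(Q_0BQ_0B')|\le\|B\|_W\|B'\|_W,\qquad\|B\|_W^2\le\|B\|_F\|B\|_{W^2}.\tag{2}$$
The tree has on average $d^k$ paths of length $k\ge1$ from the root. The endpoints of such a path have independent degrees $1+\mathrm{Poisson}(d)$. So, with $C_{-1}=0$, for $\ell'>\ell\ge-1$ and $j\in\{0,1,2\}$,
$$\lim_n\tfrac1n\mathbb E\|C_{\ell'}-C_\ell\|^2_{W^j}\le K\lambda^{2(\ell+1)}.\tag{3}$$
By (2) and (3), the limit defining $\kappa$ exists.

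### A.2 Two Copies of the Labels

Let $\mathbb P_0$ be the law under which $G$ is Erdős–Rényi with edge probability $d/n$ and $X=Q^{-1/2}Z$. Let $L_y(G)$ be the likelihood ratio of the graph given $y$. Put $L=\mathbb E_yL_y$ and $\mathcal Z=\mathbb E_0L^2\ge1$.

Define $\mathbb P_2$ by drawing $y,y'$ and $G\sim\mathbb P_0$ independently and reweighting by $L_yL_{y'}/\mathcal Z$. Under $\mathbb P_2$, given $G$, the labelings $y,y'$ are independent posterior samples. Set
$$w_i=y_iy_i',\qquad R=\tfrac1n\textstyle\sum_iw_i,\qquad T=y^\top Q_0y',\qquad C_G=\mathbb E[yy^\top\mid G].$$

Direct calculation gives
$$\mathbb E_0L_yL_{y'}=\prod_{i<j}\Big(1+\frac{\lambda^2w_iw_j}{n-d}\Big)=\exp\Big(\frac{\lambda^2(n+d)R^2}2-\frac{\lambda^2}2-\frac{\lambda^4}4+o(1)\Big).$$
Combining this with Stirling's formula for the hypergeometric law of $R$ shows that $\mathcal Z=O(1)$ and
$$\mathbb P_2(R=q)\le Kn^{-1/2}\exp\!\big(-n[(1-\lambda^2)q^2/2+q^4/12]\big).\tag{4}$$
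It also shows that $\sqrt nR\to\mathcal N(0,1/(1-\lambda^2))$, with convergence of moments.

Given $y,y'$, the edges are independent with probabilities
$$p_{ij}=\frac dn\cdot\frac{(1+\theta y_iy_j)(1+\theta y'_iy'_j)}{1+\lambda^2w_iw_j/(n-d)}.$$
The *type* of node $i$ is $(y_i,y_i')$. Since both labelings are balanced, a type with product $w$ has exactly $n(1+wR)/4$ nodes.

Under the original model,
$$\mathbb E\|C_G\|_F=\mathbb E_0[L\|C_G\|_F]\le(\mathcal Zn^2\mathbb E_2R^2)^{1/2}=O(\sqrt n).$$
Since $\mathbb E[y^\top|\Xi|y\mid G]\le\|\Xi\|_F\|C_G\|_F$, there are $\delta_n\to0$ such that
$$y^\top|\Xi|\,y\le\delta_nn\quad\text{w.h.p.}\tag{5}$$

**Lemma A.1.** *There is a constant $K_4$ such that, uniformly for $|s|\le1$,*
$$\mathbb E_2e^{sT}\le K\exp\!\big(n[(\kappa+o(1))s^2/2+K_4s^4]\big).$$
*For Gauss–Markov $Q_0$, put $h^2=8/(d(1-|\theta|)^2)$. Then the bound holds with $K_4=(1.39+0.27h^2)V^2$ on any bounded set of $s$ with $h^2Vs^2\le1$.*

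*Proof.* In Steps 1–3 we fix $y,y'$ and view $T$ as a function of the graph.

**Step 1: Few sets of edges interact.** For a graph function $U$ and a node pair $e$, let $\nabla_eU(G)=U(G\cup e)-U(G)$. Define
$$\|U\|_k=\sup_{G,e_1}\;n^{1-k}\sum_{e_2,\dots,e_k}|\nabla_{e_1}\cdots\nabla_{e_k}U(G)|.$$
We claim that $\|T\|_k\le K$ for $k\le3$. Adding an edge changes at most $2\Delta+1$ edges of $G^\Delta$, which settles $k=1$.

Call a node *low* if its degree in $G$ is at most $\Delta$. Call two pairs *close* if they share a node, or if a path of low nodes of length at most $2r+2$ in $G$ joins them. Each pair is close to $O(n)$ others. It therefore suffices to show that the mixed difference vanishes when $e_1,\dots,e_k$ split into two nonempty groups with no closeness between them.

This is clear for the part $y^\top(bD-cA)y'$, which is additive over edges. The remaining terms $y_i(Q'y')_i$ are computed by exploring $r+1$ steps from $i$. Each visited node reports either its neighbor list or that its degree exceeds $\Delta$. Adding some of the $e_j$ changes reports only at their low endpoints. At most one group has such an endpoint within $r+1$ low steps of $i$ in $G$, and the exploration cannot pass from one group to the other. So each term depends on at most one group, and its mixed difference is zero.

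**Step 2: A fourth-order remainder.** Put $\nu_e=-\log(1-p_e)=O(1/n)$. Let $P_t$ be the semigroup that adds each edge at rate $\nu_e$. Its generator is $\mathcal L=\sum_e\nu_e\nabla_e$. It commutes with every $\nabla_e$, so it does not increase $\|\cdot\|_k$.

For $t\in[0,1]$, let $U_1=P_tT$. Let $U_2,U_3$ start from zero and solve
$$\partial_tU_2=\mathcal LU_2+\tfrac12\sum_e\nu_e(\nabla_eU_1)^2,$$
$$\partial_tU_3=\mathcal LU_3+\sum_e\nu_e\big[\nabla_eU_1\,\nabla_eU_2+\tfrac16(\nabla_eU_1)^3\big].$$

We bound the source terms with the product rule $\nabla(UU')=U\nabla U'+U'\nabla U+\nabla U\,\nabla U'$. Let $S=\sum_e\nu_e\nabla_eU\,\nabla_eU'$. Then
$$\|S\|_1\le K(\|U\|_2\|U'\|_1+\|U\|_1\|U'\|_2).$$
In $\nabla_{e'}\nabla_{e''}S$, either one factor receives both differences, or each factor receives one. Hence
$$\|S\|_2\le K(\|U\|_3\|U'\|_1+\|U\|_2\|U'\|_2+\|U\|_1\|U'\|_3).$$
The cubic source has $\|\cdot\|_1\le K\|U_1\|_2\|U_1\|_1^2$. Duhamel's formula and Step 1 now bound $\|U_2\|_1$ and $\|U_2\|_2$, and then $\|U_3\|_1$, by constants. They also give $|U_2|,|U_3|\le Kn$.

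Set $U=sU_1+s^2U_2+s^3U_3$. For $|s|\le1$, Taylor expansion gives
$$\Big|\partial_tU-\sum_e\nu_e(e^{\nabla_eU}-1)\Big|\le Kns^4.$$
Thus $t\mapsto\log P_{1-t}e^{U(t)}(\emptyset)$ has derivative at most $Kns^4$ in absolute value. Integrating from 0 to 1,
$$\log\mathbb E_2[e^{sT}\mid y,y']=n\big(sk_1+s^2k_2/2+s^3k_3/6+O(s^4)\big).\tag{6}$$
Here $nk_j$ is the $j$th conditional cumulant of $T$, and $|k_j|\le K$.

**Step 3: Dependence on $R$.** A *pattern* prescribes the types of finitely many distinct nodes, the edges among them, and a subset of them that has no other neighbors. Write "degree above $\Delta$" as the complement of all shorter neighbor lists. Then each power of $T$ is a fixed finite linear combination of pattern counts.

An expected pattern count is a product of falling factorials of the type counts, powers of the $p_{ij}$, and powers of the $1-p_{ij}$ with exponents affine in the type counts. Both $np_{ij}$ and $n\log(1-p_{ij})$ are analytic in $1/n$ at zero. Therefore $k_j=n^{m}g_j(R,1/n)$ for some integer $m\ge0$, with $g_j$ entire in its first argument and analytic near zero in its second.

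The admissible values of $R$ become dense in $[-1,1]$. If $m>0$, the bound $|k_j|\le K$ forces $g_j(\cdot,0)=0$, so we can lower $m$ by one. Hence we may take $m=0$.

Replacing $y'$ by $-y'$ negates $R$ and $T$ and preserves the edge probabilities. So $g_j(-R,z)=(-1)^jg_j(R,z)$ at all admissible points. By the same density argument, applied to each Taylor coefficient in $z$, this holds identically. We conclude that, uniformly in $R$,
$$k_1=\alpha_nR+O(|R|^3),\qquad k_2=V_n+O(R^2),\qquad k_3=O(|R|),$$
where $\alpha_n$ and $V_n$ converge.

By Young's inequality, the right side of (6) is at most
$$n\big[\alpha_nRs+V_ns^2/2+R^4/12+K_4s^4\big].\tag{7}$$
Summing against (4) proves the bound, with $\kappa$ replaced by
$$\tilde\kappa=\lim_n\Big(\frac{\alpha_n^2}{1-\lambda^2}+V_n\Big)=\lim_n\frac1n\mathbb E_2T^2 .$$

**Step 4: $\tilde\kappa=\kappa$.** Conditioning on $G$ gives
$$\mathbb E_2T^2=\mathbb E_2\operatorname{tr}(Q_0C_GQ_0C_G),\qquad\tfrac1n\mathbb E_2\|C_G\|_F^2=n\,\mathbb E_2R^2\to\frac1{1-\lambda^2}.$$
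Under $\mathbb P_2$, we have $R\to0$, so the local limit is the Poisson$(d)$ tree with two independent labelings. Hence $\mathbb E_2\|C_\ell\|_F^2/n$ and $\mathbb E_2\operatorname{tr}(C_GC_\ell)/n=\mathbb E_2\,y^\top C_\ell y/n$ both tend to $\sum_{k\le\ell}\lambda^{2k}$. It follows that
$$\tfrac1n\mathbb E_2\|C_G-C_\ell\|_F^2\to\textstyle\sum_{k>\ell}\lambda^{2k}.$$

Next, $\mathbb E_2\|C_G\|_{W^2}^2=\mathbb E_2(\sum_iW_{ii}^2w_i)^2$. Given $y,y'$, this sum has variance $O(n)$ by the Efron–Stein inequality. Also, $\mathbb E_2[W_{ii}^2\mid y,y']$ is a fixed polynomial in $w_iR$ up to $O(1/n)$, so the conditional mean of the sum is $O(n|R|+1)$. Thus $\mathbb E_2\|C_G\|_{W^2}^2=O(n)$.

By (2) and (3), $\limsup_n\mathbb E_2\|C_G-C_\ell\|_W^2/n\to0$ as $\ell\to\infty$. A further use of (2) gives $\tilde\kappa=\kappa$.

**Step 5: The Gauss–Markov case.** Here
$$T=anR+\sum_{ij\in G}(w_i+w_j)(b-cy_iy_j).$$
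Let $\sigma$ be a uniform sign, let $\xi=2(b-c\sigma)$, and write $\langle f\rangle=\mathbb E_\sigma[(1+\theta\sigma)^2f]$. By independence of the edges, for bounded $s$,
$$\tfrac1n\log\mathbb E_2[e^{sT}\mid y,y']=aRs+\tfrac d2R\langle\sinh s\xi\rangle+\tfrac d4(1+R^2)\langle\cosh s\xi-1\rangle+O(1/n).$$
So $\alpha_n\to a+\frac d2\langle\xi\rangle=a+d[b(1+\theta^2)-2\theta c]$ and $V_n\to\frac d4\langle\xi^2\rangle=V$. With Step 4, this also completes the proof of Lemma 3.1.

Put $x=\sqrt V|s|$. Since $V\ge\frac d8(1-|\theta|)^2\max\xi^2$, we have $|s\xi|\le hx\le1$. For $|z|\le1$, we have $|\sinh z-z|\le0.18|z|^3$ and $\cosh z-1-z^2/2\le0.044z^4$. The terms beyond second order in $(R,s)$ are therefore at most
$$\tfrac12R^2x^2+0.36|R|hx^3+0.088h^2x^4\le0.68R^2x^2+0.27h^2x^4\le\tfrac1{12}R^4+(1.39+0.27h^2)x^4.$$
This is (7) with the stated $K_4$, up to an additive $O(1)$. ∎

### A.3 Proof of Theorem 4.1(i)

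We use a standard fact on sample covariance matrices.

**Fact.** *Let $0\preceq M\preceq(1-\varepsilon)I$ be deterministic, let $N=M(I-M)^{-1}$, and suppose $\operatorname{tr}N^2/p\le1-\varepsilon$. Put $z_0=1+\operatorname{tr}N/p$ and $B=M^{1/2}ZZ^\top M^{1/2}/p$. Then $\|B\|_{\rm op}\le z_0-\varepsilon'$ w.h.p. for a fixed $\varepsilon'>0$. For deterministic vectors $f$ of bounded norm,*
$$f^\top(z_0I-B)^{-1}f-z_0^{-1}f^\top(I-M)^{-1}f\to0\quad\text{in probability.}$$

Indeed, the Marchenko–Pastur map $z(\tau)=1/\tau+\operatorname{tr}[M(I-\tau M)^{-1}]/p$ has negative derivative on $(0,1+\varepsilon'']$ for some $\varepsilon''>0$. So $z_0=z(1)$ lies a fixed distance to the right of the support (Silverstein & Choi, 1995), where there are no eigenvalues (Bai & Silverstein, 1998). The second claim is the deterministic equivalent of the resolvent at that point (Bai et al., 2007; Knowles & Yin, 2017).

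**Choice of constants.** Let $v=Q^{1/2}y$, so that $Y=\sqrt{\mu/n}\,vu^\top+Z$ and $\|v\|^2=O(n)$ w.h.p. Let $N_0=Q^{1/2}\Gamma Q^{1/2}$, with $\ell\ge1$. Nodes in the range of $\Pi$ and their neighbors have bounded degree. Hence $\Gamma$, $Q\Pi$, and $N_0$ have bounded operator norm w.h.p.

By (L) and (5), $\|\Xi y\|^2=o(n)$, and so
$$\operatorname{tr}N_0^2=\operatorname{tr}(Q_0\Gamma Q_0\Gamma)+o(n),\qquad v^\top N_0v=y^\top Q_0\Gamma Q_0y+o(n).$$
By local convergence, the last quadratic form equals $\operatorname{tr}(Q_0\Gamma Q_0C_{\ell'})+o(n)$ for $\ell'=\ell+2r+2$. By dominated convergence, $\lim_n\|\Gamma-C_\ell\|_W^2/n\to0$ as $\Delta'\to\infty$. Thus (2) and (3) make both $\operatorname{tr}N_0^2/n$ and $v^\top N_0v/n$ arbitrarily close to $\kappa$, on taking $\ell$ and then $\Delta'$ large.

Since $\mu^2\kappa>\gamma$, we can choose $t$ with $\gamma t^2\kappa<1<\mu t\kappa$. We have $\operatorname{tr}N^2\le t^2\operatorname{tr}N_0^2$ and $N\succeq t(N_0-\delta I)$. For small $\delta$ and some $\varepsilon>0$, w.h.p.,
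$$\operatorname{tr}N^2/p\le1-\varepsilon,\qquad\mu\,v^\top Nv/n\ge1+\varepsilon,\qquad\|M\|_{\rm op}\le1-\varepsilon.$$

**An outlier.** Condition on $G,y,u$, and rotate the columns so that $u$ points along the first coordinate. Then
$$M^{1/2}YY^\top M^{1/2}/p=B'+ff^\top,\qquad f=M^{1/2}\big(\sqrt{\mu/n}\,\|u\|\,v+z\big)/\sqrt p .$$
Here $z$ is standard Gaussian, and $B'$ is built from the other $p-1$ noise columns. Since $f$ is independent of $B'$, the Fact gives
$$f^\top(z_0I-B')^{-1}f=\frac{\mu\,v^\top Nv/n+\operatorname{tr}N/p}{1+\operatorname{tr}N/p}+o(1)>1 .$$
So the top eigenvalue of $B'+ff^\top$ exceeds $z_0$.

**Correlation with the classes.** The singular vector $x$ satisfies $\|Y^\top M^{1/2}x\|\ge\sqrt{pz_0}$, whereas $\|Z^\top M^{1/2}x\|\le\sqrt{p(z_0-\varepsilon')}$. By the triangle inequality,
$$|\langle Q^{1/2}M^{1/2}x,\,y\rangle|=|\langle M^{1/2}x,\,v\rangle|=\Omega(\sqrt n).$$
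Finally, $M\preceq N\preceq(t/\delta)N_0^2$ gives
$$\|Q^{1/2}M^{1/2}x\|^2\le(t/\delta)\|Q\Gamma Q\Gamma Q\|_{\rm op}=O(1).$$
The normalized output therefore achieves weak recovery. ∎

### A.4 Proof of Theorem 4.1(ii)

Choose $\delta>0$ so that $\bar s=(1+\delta)\mu/\gamma$ satisfies $\kappa\bar s^2<1/\gamma$. In general, take $\gamma_0=\max(4K_4/\kappa^2,1/\kappa)$. In the Gauss–Markov case, the stated $\gamma_0$ is at least $\max(4K_4/\kappa^2,h^2V/\kappa)$. In both cases, $\gamma\ge\gamma_0$ ensures that Lemma A.1 applies for $|s|\le\bar s$ and that
$$K_4\bar s^4\le1/(4\gamma).\tag{8}$$

Call $(y,u)$ *typical* if the inequality in (5) holds and $\mu\|u\|^2/n\le\bar s$. The true pair is typical w.h.p. Let $\Lambda_{y,u}$ be the likelihood ratio of $(G,X)$ given $(y,u)$ against $\mathbb P_0$, and let $\Lambda=\mathbb E_{y,u}\Lambda_{y,u}$. Fix $\eta>0$ and set
$$J=\mathbb E_{y,u,y',u'}\big[\Lambda_{y,u}\Lambda_{y',u'}\,\mathbf 1[\text{both typical},\ |R|>\eta]\big].$$

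Integrating over $X$ produces the factor $\exp(s\,y^\top Qy')$, where $s=\mu\langle u,u'\rangle/n$. For typical pairs, $|y^\top\Xi y'|\le\delta_nn$ by Cauchy–Schwarz. Also $|s|\le\bar s|\omega|$, where $\omega$ is the cosine of the angle between $u$ and $u'$. Hence
$$\mathbb E_0J\le e^{o(n)}\,\mathbb E_\omega\sup_{|s|\le\bar s|\omega|}\mathbb E_2\big[e^{sT}\mathbf 1[|R|>\eta]\big].$$
The density of $\omega$ is proportional to $(1-\omega^2)^{(p-3)/2}$. It is thus at most $\exp(o(n)-\frac n\gamma(\omega^2/2+\omega^4/4))$.

We split at a small $\omega_0>0$.

- For $|\omega|\le\omega_0$, Cauchy–Schwarz, (4), and Lemma A.1 bound the integrand by $\exp(n[-(1-\lambda^2)\eta^2/4+K\omega_0^2]+o(n))$.
- For $|\omega|>\omega_0$, Lemma A.1 and (8) bound the contribution by $\exp(-n(1/\gamma-\kappa\bar s^2)\omega_0^2/2+o(n))$.

Thus $\mathbb E_0J\to0$.

Now draw two posterior samples given $(G,X)$. The probability that both are typical and $|R|>\eta$ equals $\mathbb E_0[J/\Lambda]$. Since $J\le\Lambda^2$, this is at most $\mathbb E_0\sqrt J\to0$. Each sample is typical w.h.p., so their overlap satisfies $\mathbb ER^2\to0$. For every unit estimator,
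$$\tfrac1n\mathbb E\langle\hat y,y\rangle^2\le\tfrac1n\mathbb E\big\|\mathbb E[yy^\top\mid G,X]\big\|_F\le(\mathbb ER^2)^{1/2}\to0.\qquad∎$$

### A.5 Proof of Theorem 4.1(iii)

For a random signal $S$ in standard Gaussian noise, the squared degree-$m$ advantage is $\sum_{j\le m}\mathbb E\langle S,S'\rangle^j/j!$, with $S'$ an independent copy (Kunisky et al., 2019). Apply this to $Y=Q^{1/2}X$ given $G$. Odd terms vanish, and $\mathbb E\langle u,u'\rangle^{2k}\le(2k-1)!!\,(p+m)^k$ for $2k\le m$. Therefore
$$(\mathbb E\operatorname{Adv}_m)^2\le\mathcal Z\,\mathbb E_2\operatorname{Adv}_m^2\le K\sum_{k\le m/2}(2k-1)!!\Big(\frac{\mu^2(p+m)}{n^2}\Big)^k\frac{\mathbb E_2T^{2k}}{(2k)!}.$$

Choose $\kappa'>\kappa$ with $\mu^2\kappa'<\gamma$. Lemma A.1 gives $\mathbb E_2\cosh sT\le Ke^{n\kappa's^2/2}$ for $|s|$ below a fixed constant. If $m\le\varepsilon n$ with $\varepsilon$ small, we may take $s^2=2k/(n\kappa')$ for each $k\ge1$. Then
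$$\frac{\mathbb E_2T^{2k}}{(2k)!}\le s^{-2k}\,\mathbb E_2\cosh sT\le K\Big(\frac{en\kappa'}{2k}\Big)^k.$$
Since $(2k-1)!!\le2(2k/e)^k$, the $k$th term is at most $K(\mu^2\kappa'(p+m)/n)^k$. For small $\varepsilon$ the ratio is bounded below one, so the sum is bounded. ∎

### A.6 Proof of Theorem 4.2

For small $\zeta>0$, take $d=1+\zeta$, $\theta=1-\zeta$, and $a=\zeta^2$. Then $1-\lambda^2\ge\zeta$, and Lemma 3.1 gives
$$\kappa=\frac{(1+d)^2\zeta^4}{1-\lambda^2}+2d\zeta^2\le3\zeta^2.$$
The bound on the advantage is Theorem 4.1(iii).

Let $\mathcal F$ consist of the vectors $f=(D-A)x$, where $x\in\{\pm1\}^n$ cuts between $\zeta n/8$ and $\zeta n$ edges. Such an $f$ is determined by the oriented cut edges. W.h.p. $G$ has at most $n$ edges, so $|\mathcal F|\le(2e/\zeta)^{\zeta n}$. The labeling $y$ cuts $(d\zeta/4+o(1))n$ edges, so $f_0=(D-A)y$ lies in $\mathcal F$.

Given $G$ and $y$,
$$S(f):=\frac{\|X^\top f\|^2}{f^\top Q^{-1}f}\sim(1+\beta(f))\,\chi^2_p,\qquad\beta(f)=\frac{\mu\langle f,y\rangle^2}{n\,f^\top Q^{-1}f}.$$
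Since $f_0^\top Q^{-1}f_0\le y^\top(D-A)y=\langle f_0,y\rangle$, w.h.p.
$$\beta(f_0)\ge\mu d\zeta-o(1)\ge\beta_0:=\sqrt\gamma/(2F).$$

Let $\eta^2=9\gamma\zeta\log(2e/\zeta)$. We have $\mathbb P(|\chi_p^2/p-1|>\eta)\le2e^{-p\eta^2/8}$. By a union bound, w.h.p. $S(f)/(p(1+\beta(f)))$ lies in $[1-\eta,1+\eta]$ for all $f\in\mathcal F$.

For small $\zeta$, the maximizer $\hat f=(D-A)\hat x$ of $S$ therefore has $\beta(\hat f)\ge\beta_0/2$. The maximum is at least $p(1+\beta_0)(1-\eta)$, against at most $p(1+\eta)$ when $\mu=0$. This proves detection.

Finally, $\hat f^\top Q^{-1}\hat f\ge\langle\hat f,\hat x\rangle^2/(\hat x^\top Q\hat x)=\Omega(n)$, so $|\langle\hat f,y\rangle|=\Omega(n)$. Since $\|\hat f\|^2\le4\sum_iD_{ii}^2=O(n)$ w.h.p., the vector $\hat f/\|\hat f\|$ achieves weak recovery. ∎

### A.7 Proofs for Unit-Variance Markov Noise

**Proof of Lemma 3.2.** Here $\Xi=H_-+\varepsilon_nI$.

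*Operator norm.* By a first-moment bound, there is a constant $k$ such that w.h.p. every subgraph of $G$ has a node of degree at most $k$. We can then orient the edges with out-degrees at most $k$. Summing $2\rho x_ix_j\le x_i^2+\rho^2x_j^2$ over edges $i\to j$ gives $\rho A\preceq kI+\rho^2D$. So $\|H_-\|_{\rm op}=O(1)$.

*Frobenius norm.* Write $[B]=\limsup_n(\mathbb E\|B\|_F^2/n)^{1/2}$. Let $H^\Delta$ be the matrix $H$ built on $G^\Delta$. It is bounded, and the corresponding operator on any bounded-degree forest is positive semidefinite. By convergence of moments, its limiting spectral law lies on $[0,\infty)$. Thus $[H^\Delta_-]=0$. Since $\|H_-\|_F$ is the distance from $H$ to the semidefinite cone, $[H_-]\le[H-H^\Delta]$. The right side tends to zero as $\Delta\to\infty$, which proves (L).

*Covariance.* Build $C_\ell$ with $\rho$ in place of $\theta$. On a tree, $(HC_\ell-I)_{ij}$ vanishes unless $\operatorname{dist}(i,j)\in\{\ell,\ell+1\}$, where it is at most $K(1+D_{ii})|\rho|^\ell$ in size. Since $d\rho^2<1$, suitable truncations $\Gamma_j=\Pi C_j\Pi$ form a Cauchy sequence for $[\,\cdot\,]$, each has bounded operator norm, and $[H_+\Gamma_j-I]\to0$.

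Fix $\varepsilon>0$, and put $\Sigma=(H_++\varepsilon I)^{-1}$ and $S=\varepsilon\Sigma$. Then $0\preceq S\preceq I$ and $\Sigma H_+=I-S$. Hence
$$[\Sigma-(I-S)\Gamma_j]\to0\quad\text{as }j\to\infty.$$
In particular, $[\Sigma]\le K$ uniformly in $\varepsilon$, so $[S]\le K\varepsilon$. For each $i$, it follows that $[S\Gamma_j]\le K_i\varepsilon+[\Gamma_j-\Gamma_i]$ for a constant $K_i$. Letting $j\to\infty$, then $\varepsilon\to0$, then $i\to\infty$ gives
$$\lim_{\varepsilon\to0}\limsup_{j\to\infty}\,[\Sigma-\Gamma_j]=0.$$
A slowly decreasing $\varepsilon_n$ now gives the claims on the diagonal and on edges. ∎

**Proof of Corollary 3.3.** Recall that $\kappa(0)=1+\lambda^2/(1-\lambda^2)$.

If $0<\rho\le\theta$, then $0\le g<\theta$ and $0<d\theta\rho<1$. The first two terms of (1) sum to $1-d\rho g(2-d\rho g-\rho g)\le1$. The third is less than $\lambda^2/(1-\lambda^2)$. This proves part 1.

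At $\rho=\theta$ we have $g=0$, and nearby $\kappa(\rho)=1-2d\theta g+O(g^2)$. This proves part 2.

If $\rho<0$, then $g>\theta$, so the first and third terms of (1) exceed their values at zero. If $\rho>\theta$, the first term alone is at least $1+2d\rho(\rho-\theta)$. This proves part 3. ∎
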